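\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\allowdisplaybreaks

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{model}{Model}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Er}{\mathbb{E}_{\mathrm{r}}}

\begin{document}

\title{A Short Proof of the Rounding Error Variance Formula for Random Inner Products}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fang and Chen found a closed form for the variance of the rounding error in an inner product of random vectors, assuming independent relative errors. Their proof computes the covariance of every pair of terms and then evaluates nested geometric sums. This paper gives a proof that needs neither step. We follow the mean square of the computed partial sum rather than the error. Once an arithmetic progression is added to it, this mean square is a geometric progression, and the formula can be read off term by term. We also obtain the asymptotic form of the variance with explicit bounds, valid for every dimension and precision. The same approach covers matrix products and triangular systems.
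\end{abstract}

\begin{IEEEkeywords}
Floating-point arithmetic, Inner products, Random matrices, Rounding error analysis, Second moments
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}
\IEEEPARstart{T}{he} accuracy of most matrix algorithms rests on the accuracy of the inner product. For vectors of length $n$ and unit roundoff $u$, the classical backward error bound is of order $nu$ \cite[Chapter 3]{higham}. It allows all rounding errors to act in the same direction, so it says little when $n$ is large and the precision is low.

Probabilistic analyses account for cancellation among the errors. Higham and Mary \cite{hm19} and Ipsen and Zhou \cite{iz} proved bounds that grow roughly like $\sqrt{n}u$, and Higham and Mary \cite{hm20} sharpened them for random data. Connolly, Higham, and Mary \cite{chm} showed that inner products and triangular solves are unbiased under stochastic rounding. In the same setting, El Arar et al. \cite{elarar} bounded the variance of a computed inner product, and Beuzeville et al. \cite{blh} extended the bound to a random input vector.

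These works bound the size of the error. Fang and Chen \cite{fc} instead determined its variance. Their main theorem \cite[Theorem 1]{fc} gives a closed form and an asymptotic form for the inner product of two random vectors. Its proof expands the error into $n$ correlated terms and adds up their covariances. More recently, Sao et al. \cite{sao} derived a recurrence for the mean square error on an arbitrary summation tree. This is the closest work to ours and the shortest earlier route to the theorem that we know. It expresses the variance as a sum of a quadratic polynomial against geometric weights, which must still be evaluated to reach the closed form.

Both arguments take the error as their unknown. The computed value is easier to handle, because a rounding simply multiplies its mean square by a constant. This choice leads to the following results.
\begin{itemize}
\item \textbf{A short proof for inner products.} We prove \cite[Theorem 1]{fc} in full. The closed form comes from squaring the update rule and recognizing a geometric progression. The error is never expanded, and no series is summed.
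\item \textbf{Explicit bounds for the asymptotic form.} The ratio of the variance to its asymptotic form lies between $1$ and $(1+3/n)(1+\sigma^2)^{n-1}$, where $\sigma^2$ is the variance of one relative error.
\item \textbf{Matrix products and triangular systems.} We also recover \cite[Theorems 2--4]{fc}. For triangular systems, the approximate recurrence given there is shown to be exact in the model, and we solve it.
\end{itemize}

The tools are standard. The unbiasedness argument is that of \cite{chm}. Lemma~\ref{lem:pyth} is the Pythagorean identity for conditional expectation, which \cite{sao} uses at each node of the tree. Recurrences for raw moments are a textbook method for annuities with random interest rates \cite{ms}, whose balance obeys an update rule of the same shape as a floating-point sum.

Organization: Section~\ref{sec:model} fixes the model. Section~\ref{sec:general} treats inner products and matrix products, and Section~\ref{sec:wishart} treats triangular systems. Section~\ref{sec:discussion} compares the proof with the earlier ones, and Section~\ref{sec:conclusions} concludes. The main proof is in Appendix~\ref{app:inner}.

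Notation: Vectors and matrices are set in bold. We write $\E$ for expectation and $\V$ for variance. The symbol $\Er$ stands for expectation over the rounding errors alone, with the input data held fixed. The computed version of a quantity $v$ is $\hat v$, and its rounding error is $\Delta v=\hat v-v$.

\section{Floating-Point Arithmetic Model}
\label{sec:model}
We work in the model of \cite{fc} and list only the properties that are needed.

\begin{model}[Independent relative errors]\label{model}
Each operation $\mathrm{op}\in\{+,-,\times,/\}$ returns
\begin{equation*}
\boldsymbol{fl}(x\,\mathrm{op}\,y)=(x\,\mathrm{op}\,y)(1+\delta),
\end{equation*}
with its own relative error $\delta$. The relative errors are independent of one another and of the input data. Each has mean zero and variance $\sigma^2>0$.
\end{model}

Fang and Chen take the law of $\delta$ from the approximate density of Dahlqvist et al. \cite{dsc}, which gives $\sigma^2=u^2/6$. Our results hold for any law with the two stated moments. They are exact statements about Model~\ref{model}. For experiments on how well the model describes rounding to nearest, see \cite{fc,sao}.

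Throughout, we put
\begin{equation*}
q=\E\left[(1+\delta)^2\right]=1+\sigma^2 .
\end{equation*}
Each factor $1+\delta$ is independent of the quantity it multiplies. Hence \emph{a rounding preserves the mean and multiplies the mean square by $q$}, whether or not the data are held fixed.

\section{Rounding Error Analysis for General Random Data}
\label{sec:general}
This section uses only the means and variances of the inputs. We begin with the identity that lets us pass from a computed value to its error.

\begin{lemma}[Error of an unbiased computation]\label{lem:pyth}
If $\E(\hat v^2)<\infty$ and $\Er(\hat v)=v$, then
\begin{equation*}
\E(\Delta v)=0,\qquad \V(\Delta v)=\E(\hat v^2)-\E(v^2).
\end{equation*}
\end{lemma}
\begin{IEEEproof}
Jensen's inequality gives $\E(v^2)<\infty$. Averaging over the rounding errors first gives $\E(\hat v)=\E(v)$ and $\E(v\hat v)=\E(v^2)$. Now expand $(\hat v-v)^2$.
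\end{IEEEproof}

\subsection{Analysis for Inner Products}
Let $z_k=x_ky_k$ and $s_k=z_1+\cdots+z_k$, so that $s=s_n=\mathbf{x}^T\mathbf{y}$. As in \cite{fc}, the sum is accumulated from left to right. Thus $\hat s=\hat s_n$, where $\hat s_1=z_1(1+\epsilon_1)$ and
\begin{equation}\label{eq:loop}
\hat s_k=\bigl(\hat s_{k-1}+z_k(1+\epsilon_k)\bigr)(1+\delta_k),\quad 2\le k\le n.
\end{equation}
Here $\epsilon_k$ and $\delta_k$ are the relative errors of the multiplication and the addition.

\begin{theorem}[Inner products; {\cite[Theorem 1]{fc}}]\label{the:inner}
Suppose that the entries of $\mathbf{x},\mathbf{y}\in\mathbb{R}^n$ are independent, that each $x_k$ has mean $\mu_x$ and variance $\sigma_x^2$, and that each $y_k$ has mean $\mu_y$ and variance $\sigma_y^2$. Put
\begin{equation*}
\mu=\mu_x\mu_y,\qquad \tau=(\sigma_x^2+\mu_x^2)(\sigma_y^2+\mu_y^2).
\end{equation*}
Under Model~\ref{model}, we have $\E(\Delta s)=0$ and
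\begin{align}
&\V(\Delta s)=\tau\left[q^n+\frac{q^2(q^{n-1}-1)}{\sigma^2}-n\right]\nonumber\\
&\ +2\mu^2\left[\frac{q^2(q^{n-1}-1)}{\sigma^4}-\frac{(n-1)q}{\sigma^2}-\frac{n(n-1)}{2}\right].\label{eq:var}
\end{align}
Moreover, the asymptotic form
\begin{equation*}
V_0=\frac{\tau}{2}n^2\sigma^2+\frac{\mu^2}{3}n^3\sigma^2
\end{equation*}
satisfies, for all $n\ge1$ and $\sigma>0$,
\begin{equation}\label{eq:bounds}
V_0\le \V(\Delta s)\le\left(1+\frac3n\right)q^{n-1}\,V_0 .
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:inner}.
\end{IEEEproof}

In \cite{fc}, the last assertion is stated as $\V(\Delta s)\approx V_0$. Since $q^{n-1}\le e^{n\sigma^2}$, the bounds \eqref{eq:bounds} give $\V(\Delta s)=(1+o(1))V_0$ as $n\to\infty$ and $n\sigma^2\to0$, uniformly over the input distributions. Some restriction on $n\sigma^2$ is necessary, because \eqref{eq:var} grows exponentially in $n$ when $\sigma$ and $\tau>0$ are fixed.

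\subsection{Analysis for Matrix Products}
A matrix product is an array of inner products. The next theorem includes matrix-vector products as the case $p=1$.

\begin{theorem}[Matrix products; {\cite[Theorems 2 and 3]{fc}}]\label{the:mm}
Let $\mathbf{A}\in\mathbb{R}^{m\times n}$ and $\mathbf{B}\in\mathbb{R}^{n\times p}$ have independent entries, with the means and variances of the $x_k$ and the $y_k$, respectively. Compute each entry of $\mathbf{C}=\mathbf{AB}$ by \eqref{eq:loop} under Model~\ref{model}. Then
\begin{equation*}
\E(\Delta\mathbf{C})=\mathbf{0},\qquad \E(\Delta\mathbf{C}\,\Delta\mathbf{C}^T)=p\hbar\,\mathbf{I}_m,
\end{equation*}
where $\hbar$ is the right side of \eqref{eq:var}.
\end{theorem}
\begin{IEEEproof}
By Theorem~\ref{the:inner}, each $\Delta c_{ij}$ has mean zero and mean square $\hbar$. Distinct entries use disjoint sets of operations. With the data fixed, their errors are therefore independent, and they have mean zero by \eqref{eq:unbiased}. Hence $\sum_{j}\E(\Delta c_{ij}\Delta c_{lj})$ equals $p\hbar$ if $i=l$ and zero otherwise.
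\end{IEEEproof}

\section{Rounding Error Analysis for Triangular Factors of Wishart Matrices}
\label{sec:wishart}
Motivated by zero-forcing detection, Fang and Chen also study $\mathbf{Tx}=\mathbf{b}$, where $\mathbf{T}$ is distributed as the lower Cholesky factor of a Wishart matrix with $m$ degrees of freedom. Forward substitution evaluates
\begin{equation}\label{eq:sub}
x_i=(b_i-t_{i1}x_1-\cdots-t_{i,i-1}x_{i-1})/t_{ii}.
\end{equation}
We perform the subtractions from left to right, which matches the count of rounding factors in \cite[Appendix C]{fc}.

\begin{theorem}[Triangular systems]\label{the:tri}
Let $m>n+1$ and let $\mathbf{T}\in\mathbb{R}^{n\times n}$ be lower triangular. Suppose that the entries of $\mathbf{T}$ and $\mathbf{b}$ are independent, with $t_{ii}^2\sim\chi^2_{m-i+1}$, $t_{ij}\sim\mathcal{N}(0,1)$ for $j<i$, and $b_i\sim\mathcal{N}(0,1)$. Under Model~\ref{model}, we have $\E(\Delta x_i)=0$, and the numbers $W_i=\V(x_i)+\V(\Delta x_i)$ satisfy
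\begin{equation}\label{eq:trirec}
(m-i-1)W_i=q^i+\sum_{j<i}q^{i-j+2}\,W_j .
\end{equation}
The numbers $\V(x_i)$ satisfy the same recurrence with $q=1$. Consequently,
\begin{align}
\V(\Delta x_i)&=\frac{q^i}{m-i-1}\prod_{j<i}\left(1+\frac{q^2}{m-j-1}\right)\nonumber\\
&\quad-\frac{m-1}{(m-i)(m-i-1)}.\label{eq:triclosed}
\end{align}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:tri}.
\end{IEEEproof}

Recurrence \eqref{eq:trirec} is \cite[Theorem 4]{fc} with equality in place of approximation. The derivation there treats the accumulated relative error of $x_j$ as independent of $x_j$. Working with $\E(\hat x_j^2)$ makes that assumption unnecessary.

\section{Comparison and Discussion}
\label{sec:discussion}
\subsection{Comparison With Earlier Proofs}
\textbf{The covariance expansion.} The proof in \cite[Appendix A]{fc} writes $\Delta s$ as a sum of $n$ terms, each containing a product of rounding factors. It finds the variance of each term and counts the factors shared by each pair, with the first term treated separately. It then evaluates a geometric sum and a double geometric sum. Our proof replaces these steps with the scalar recurrence \eqref{eq:rec} and its one-line solution \eqref{eq:geom}.

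\textbf{The error recurrence.} Sao et al. split the error at a node into two inherited errors and a local error, show that the cross terms vanish, and express the local variance through the inherited ones \cite[Theorem 2.2 and Corollary 2.3]{sao}. For the sequential tree, averaging their solution over the data gives
\begin{align*}
\V(\Delta s)&=\sigma^2\tau\Bigl(q^{n-1}+\sum_{k=2}^nq^{n-k+1}\Bigr)\\
&\quad+\sigma^2\sum_{k=2}^nq^{n-k}\bigl(k\tau+k(k-1)\mu^2\bigr).
\end{align*}
To reach \eqref{eq:var} from here, one must sum $q^{-k}$, $kq^{-k}$, and $k(k-1)q^{-k}$ and recombine the results. Their recurrence and ours are related by the substitution $\E(\hat s_k^2)=\V(\Delta s_k)+\E(s_k^2)$, and the saving comes from this change of unknown. The error need not be split, since our recurrence is just the square of \eqref{eq:loop}. The forcing term is linear in $k$ instead of quadratic, and a single shift removes it. The solution then consists of exactly the six terms in \eqref{eq:var}.

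For the asymptotic form we use positivity of coefficients, as does \cite[Corollary 2.3]{sao}. Our first-order coefficient \eqref{eq:L} agrees with the sequential case of \cite[Corollary 2.5]{sao}.

\subsection{Scope of the Method}
The shift is specific to left-to-right summation, which is the setting of Theorem~\ref{the:inner}, whereas \cite{sao} covers all summation trees. Lemma~\ref{lem:pyth} requires an unbiased computation. Forward substitution qualifies because it divides only by input data. LU factorization divides by computed pivots and is biased in general, so we make no claim about the separate approximations for it in \cite[Theorem 5]{fc}.

\section{Conclusions}
\label{sec:conclusions}
For an unbiased computation, the variance of the rounding error is the amount by which rounding raises the mean square of the result. For a random inner product, the mean square of the computed value is a geometric progression minus an arithmetic progression. These two facts prove the formula of Fang and Chen. The same viewpoint yields explicit bounds for its asymptotic form and an exact product formula for triangular systems.

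\appendices
\section{Proof of Theorem \ref{the:inner}}
\label{app:inner}
By independence, $\E(z_k^2)=\tau$ and $\E(z_jz_k)=\mu^2$ for $j\ne k$. In particular, $\E(s^2)=n\tau+n(n-1)\mu^2$.

\emph{The closed form.} Rounding preserves means, so averaging \eqref{eq:loop} with the data fixed gives, by induction,
\begin{equation}\label{eq:unbiased}
\Er(\hat s_k)=s_k .
\end{equation}
Hence $\E(\hat s_{k-1}z_k)=\E(s_{k-1}z_k)=(k-1)\mu^2$. Let $M_k=\E(\hat s_k^2)$. Then $M_1=q\tau$, and squaring \eqref{eq:loop} gives, for $k\ge2$,
\begin{equation}\label{eq:rec}
M_k=q(M_{k-1}+f_k),\qquad f_k=q\tau+2(k-1)\mu^2 .
\end{equation}
Put $a=2q\mu^2/\sigma^2$ and $g_k=q(f_k+a)/\sigma^2$ for $k\ge1$. The $g_k$ form an arithmetic progression with difference $a$, so $qf_k=(q-1)g_k-qa=qg_{k-1}-g_k$. Thus \eqref{eq:rec} says that
\begin{equation}\label{eq:geom}
M_k+g_k=q\,(M_{k-1}+g_{k-1}).
\end{equation}
It follows that $M_n=q^{n-1}(q\tau+g_1)-g_n$. Lemma~\ref{lem:pyth} now gives $\E(\Delta s)=0$ and
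\begin{align}
\V(\Delta s)&=\tau q^n+(q^{n-1}-1)g_1-(n-1)a\nonumber\\
&\quad-n\tau-n(n-1)\mu^2 .\label{eq:final}
\end{align}
Since $g_1=q^2(\tau/\sigma^2+2\mu^2/\sigma^4)$, this is \eqref{eq:var}.

\emph{The asymptotic form.} By \eqref{eq:rec}, we can write $M_n=\sum_{j=1}^nc_jq^j$ with coefficients $c_j\ge0$ that do not depend on $\sigma$. The value at $q=1$ corresponds to exact arithmetic and equals $\E(s^2)$. So $\V(\Delta s)=\sum_jc_j(q^j-1)$. As $j\sigma^2\le q^j-1\le j\sigma^2q^{n-1}$ for $j\le n$, we obtain
\begin{equation}\label{eq:sandwich}
L\sigma^2\le\V(\Delta s)\le q^{n-1}L\sigma^2,
\end{equation}
where $L=\sum_jjc_j$ is the coefficient of $\sigma^2$ in $\V(\Delta s)$. In \eqref{eq:final}, only $\tau q^n+(q^{n+1}-q^2)(\tau/\sigma^2+2\mu^2/\sigma^4)$ contains positive powers of $\sigma^2$. The binomial theorem therefore gives
\begin{align}
L&=\tau\left[n+\binom{n+1}{2}-1\right]+2\mu^2\binom{n+1}{3}\nonumber\\
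&=\frac{V_0}{\sigma^2}+\left[\frac{3n-2}{2}\,\tau-\frac n3\,\mu^2\right].\label{eq:L}
\end{align}
Because $\mu^2\le\tau$, the last bracket lies between $0$ and $3n\tau/2$. Hence $V_0\le L\sigma^2\le(1+3/n)V_0$, and \eqref{eq:sandwich} yields \eqref{eq:bounds}. \hfill$\blacksquare$

\section{Proof of Theorem \ref{the:tri}}
\label{app:tri}
Row $i$ of \eqref{eq:sub} starts from $w_0=b_i$ and computes
\begin{align*}
w_j&=\bigl(w_{j-1}-t_{ij}\hat x_j(1+\epsilon_{ij})\bigr)(1+\delta_{ij}),\quad 1\le j<i,\\
\hat x_i&=(w_{i-1}/t_{ii})(1+\delta_{ii}).
\end{align*}
Averaging with the data fixed gives $\Er(\hat x_i)=x_i$ by induction on $i$.

For $j<i$, the entry $t_{ij}$ has mean zero and variance one, and it is independent of $(w_{j-1},\hat x_j)$. Squaring therefore gives
\begin{equation*}
\E(w_j^2)=q\,\E(w_{j-1}^2)+q^2\,\E(\hat x_j^2),\qquad \E(w_0^2)=1 .
\end{equation*}
The reciprocal of a $\chi^2_\nu$ variable has mean $1/(\nu-2)$ for $\nu>2$, and $t_{ii}$ is independent of $w_{i-1}$. Hence
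\begin{equation*}
(m-i-1)\,\E(\hat x_i^2)=q\,\E(w_{i-1}^2).
\end{equation*}
By induction all these moments are finite, and the numbers $\E(\hat x_i^2)$ satisfy \eqref{eq:trirec}. The same calculation without rounding shows that the numbers $\E(x_i^2)$ satisfy \eqref{eq:trirec} with $q=1$. Replacing $\mathbf{b}$ by $-\mathbf{b}$ shows that $\E(x_i)=0$, so $\E(x_i^2)=\V(x_i)$. Lemma~\ref{lem:pyth} then gives $\E(\Delta x_i)=0$ and $\E(\hat x_i^2)=W_i$.

To solve the recurrence, put $N_i=(m-i-1)W_i$. Then $N_1=q$ and
\begin{equation*}
N_{i+1}=qN_i+q^3W_i=qN_i\left(1+\frac{q^2}{m-i-1}\right).
\end{equation*}
So $W_i$ is the first term of \eqref{eq:triclosed}. At $q=1$ the product telescopes to $(m-1)/(m-i)$, which gives
\begin{equation*}
\V(x_i)=\frac{m-1}{(m-i)(m-i-1)}.
\end{equation*}
Subtracting this from $W_i$ proves \eqref{eq:triclosed}. \hfill$\blacksquare$

\end{document}
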